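# The Price of Backfiring in AI Safety Regulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety rule imposed on one part of an AI supply chain can make the final products less safe, because suppliers respond by investing less. This effect is known to occur in some models and not in others, but its possible size is unknown. We determine it exactly for tree-shaped supply chains in which accident rates follow a scaling law with exponent $\beta$, data transfer with exponent $\rho$, and firms' losses are linear in accidents and outlays. Let $\nu=\rho\beta$. With $d$ tiers, the largest factor by which standards, audits, deployer fines and subsidies can multiply total harm is $R_d$, where
$$R_2=1+\nu,\qquad R_{d+1}=R_d+\frac{R_d-1}{R_d^{1/\nu}-1}.$$
This factor does not depend on the number of firms and grows as $(d/\nu)^\nu$. It is approached by a single standard that every deployer already meets. A polynomial bound in $d$ persists for every technology with bounded returns to scale. Finally, we show that standards can backfire in Tsoy's (2026) game with Cournot competition and bargained token fees, although they cannot in its first-order approximation.

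## 1 Introduction

The safety of a deployed language model depends on several firms. A provider aligns a foundation model, intermediaries adapt it, and a deployer fine-tunes the result. Each firm invests knowing that its customers will react, so a rule aimed at one firm changes the incentives of all its suppliers.

Two recent analyses disagree about the consequences. Laufer, Kleinberg and Heidari (2025) prove that, with revenue sharing and quadratic costs, some weak downstream standard always lowers final safety. Tsoy (2026) introduces scaling laws, competition and bargaining, and finds to first order that standards never lower it. A regulator rarely knows the contracts and costs that would decide between these predictions. It therefore needs to know how much damage a rule can do in the worst case, and which observable features of the market limit that damage.

**Contributions.** We answer this question for Tsoy's safety technology, iterated along an arbitrary supply tree. Our contracts range from revenue sharing to Nash bargaining over the whole surplus.

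Our main result, Theorem 5.1, gives the exact worst-case ratio of regulated to unregulated harm at every depth. We call it the *price of backfiring*. With two tiers it equals $1+\rho\beta$, so slow scaling makes backfiring mild. It grows without bound as tiers are added, and it equals the number of tiers when $\rho\beta=1$. We also find the exact protection given by upstream audits and extend the polynomial upper bound to general technologies.

We then explain the disagreement between the earlier models. Standards never backfire when suppliers bear their customers' compliance costs at the same rate as their accident costs. Tsoy's linearized game has this property, but the exact game with token fees need not. Theorem 6.1 exhibits backfiring in that game for any number of firms, arbitrarily deep inside the regime where the approximation is used.

## 2 Related Work

**Safety incentives in AI supply chains.** The closest works are Laufer et al. (2025), who identify backfiring, and Tsoy (2026), from whom we take the technology and the game of Section 6. Both study two tiers, and neither gives a worst-case bound. Qian, Mehra and Liu (2026) study competition policy and compute subsidies with one provider and two downstream firms.

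**Sequential contributions.** Varian (1994) shows that an early contributor to a public good can shift the burden to a later one. Andreoni (1998) studies seed money that unlocks later contributions. Winter (2009) shows that higher rewards can reduce effort in a sequential team with complementary tasks. Our lower bound combines these mechanisms, although in our technology a firm's own data and its inherited data are perfect substitutes.

**Worst-case analysis.** Our question parallels that of the severity of Braess's paradox (Roughgarden, 2006). Comparing equilibria with a benchmark of harm plus cost is in the spirit of potential games (Monderer and Shapley, 1996). Bounds on protective spending in terms of expected loss go back to Gordon and Loeb (2002).

## 3 Framework

A *supply chain* is a finite rooted tree of firms. The root is the provider, the children of a firm are its customers, and the leaves are deployers. The *height* of a firm is the largest number of firms on a path from it down to a leaf. The number of tiers is the height of the root.

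**Actions.** Each firm $v$ observes its *history* $\xi$, the vector of investments of its ancestors. It then invests $x_v\ge0$ at unit cost $\lambda_v>0$. Each deployer $i$ causes harm $h_i$, a function of the investments on its path from the root.

**Regulation.** A *regulation* assigns each firm a penalty $P_v(\xi,x_v)\in\mathbb R\cup\{\infty\}$ that is non-increasing in every coordinate. This includes minimum standards and audits at any tier, fines on deployers for their accidents, investment subsidies, and all combinations of these. The unregulated market has $P\equiv0$.

**Objectives.** Let $H_v$ be the total harm of the deployers in the subtree of $v$. Firm $v$ minimizes
$$L_v=H_v+K_v,\qquad K_v=\lambda_vx_v+P_v+\sum_{c\text{ customer of }v}\chi_cK_c. \tag{1}$$
Here $K_v$ is the firm's outlay, measured in units of its stake in accidents. The *compensation rate* $\chi_c\in[0,1]$ says how much of a customer's outlay falls on its supplier through lower fees, relative to an equal accident cost.

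An *equilibrium* is a pure strategy profile in which, after every history, each firm has finite loss and minimizes it given its descendants' strategies. We write $H$ for total harm and mark on-path values of the unregulated equilibrium with a star.

## 4 Game-Theoretic Model

**Safety technology.** Fix $\beta>0$ and $\rho\in(0,1]$, and put $\nu=\rho\beta$. Firm $v$ inherits effective data $I_v$ and reaches the level $X_v$, where
$$X_v=x_v+I_v,\qquad I_{\rm root}=1,\qquad I_c=X_v^\rho\ \text{ for each customer $c$ of $v$},\qquad h_i=b_iX_i^{-\beta}. \tag{2}$$
The weights $b_i>0$ are arbitrary. With two tiers, this is the technology of Tsoy (2026).

**Contracts.** Under revenue sharing, as in Laufer et al. (2025), the supplier bears a share of the revenue lost to accidents and none of the customer's costs. This is the case $\chi=0$.

In Tsoy's linearized game, firm $i$ minimizes $AbX_i^{-\beta}+\lambda x_i$ for a constant $A$. Bargaining makes the provider bear a fixed multiple of this entire expression. After rescaling, this is the case $\chi=1$.

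**Outcomes.** The *price of backfiring* at depth $d$ is the supremum of $H^{\rm reg}/H^*$. It is taken over all chains with at most $d$ tiers, all $b_i,\lambda_v,\chi_c$, all regulations, and all equilibria of the regulated and unregulated games.

## 5 Effects of Regulation

**The worst case.** Define
$$R_1=1,\qquad R_2=1+\nu,\qquad R_{d+1}=R_d+\frac{R_d-1}{R_d^{1/\nu}-1}\quad(d\ge2). \tag{3}$$

**Theorem 5.1.** *Under technology (2), the price of backfiring at depth $d\ge2$ equals $R_d$. More precisely:*

1. *Every regulation and every pair of equilibria satisfy $H^{\rm reg}\le R_dH^*$.*
2. *Ratios arbitrarily close to $R_d$ occur with $\chi\equiv0$ and one standard $X_i\ge k_0$, common to all deployers, which every deployer strictly exceeds in the unregulated market. In these examples both games have equilibria, and all equilibria of each game cause the same harm.*
3. *As $d\to\infty$, $R_d=(1+o(1))(d/\nu)^\nu$.*

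| | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|
| $\nu=0.1$ | 1.10 | 1.16 | 1.21 | 1.25 |
| $\nu=0.5$ | 1.50 | 1.90 | 2.24 | 2.55 |
| $\nu=1$ | 2 | 3 | 4 | 5 |

*Table 1: The price of backfiring.*

The two-tier value has a short explanation. A provider facing a scaling law spends at most $\nu$ times its accident losses on safety. It cannot save more than this by withdrawing, so it will not accept a larger increase in harm.

Deeper chains behave differently because an intermediary's response is discontinuous. The intermediary invests heavily if it inherits a good enough model and otherwise leaves safety to its customers. Its supplier may spend far more than the direct return justifies in order to cross this threshold, which also protects the supplier's other customers. A mild standard can remove the motive, and investment then collapses tier by tier.

**Upstream auditing.** Preventing upstream firms from cutting their investments shortens the chain.

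**Corollary 5.2.** *Suppose the regulation also requires $x_v\ge x_v^*$ for every firm in the top $\ell<d$ tiers. Then the worst-case ratio is exactly $R_{d-\ell}$.*

Thus auditing the provider rules out an increase in harm with two tiers, but gives little worst-case protection in a deep chain.

**General technologies.** The polynomial bound needs neither additivity nor convexity.

**Theorem 5.3.** *Replace (2) by any positive, finite, non-increasing functions $h_i$ satisfying $h_i(tx)\le t^{-\beta}h_i(x)$ for all $t\in(0,1]$. Then every regulation and every pair of equilibria satisfy*
$$H^{\rm reg}\le(1+\beta)(1+1/\beta)^\beta\,d^\beta\,H^*.$$

Theorem 5.1 with $\rho=1$ shows that the order $d^\beta$ is optimal.

**Full compensation.** The absence of backfiring in Tsoy (2026, Propositions 6.1 and 6.2) extends to all trees with full compensation.

**Proposition 5.4.** *Under technology (2) with $\chi\equiv1$, lower bounds on the levels $X_v$ of any set of firms never reduce any deployer's level.*

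## 6 Token-Based Fees

We now ask whether bargaining delivers full compensation. We use the token-fee game of Tsoy (2026) without linearization, with market size normalized to one.

There are $m\ge2$ firms with inverse demands $1-q_i-\gamma\sum_{j\ne i}q_j$, where $\gamma\in(0,1)$. A firm without the model has unit cost $a_0$. A firm with the model has unit cost $a+t_i+b(x_i+n^\rho)^{-\beta}$ and spends $\lambda x_i$. The provider earns $\sum_i(t_i-w)q_i-\lambda_p(n-1)$. We fix $a,w\ge0$ with $a+w<1$ and put $\delta=a_0-a-w>0$. The stages are as follows.

1. The provider chooses $n\ge1$.
2. Fees $t_i\in[w,w+\delta]$ are set by Nash-in-Nash bargaining with provider weight $\phi\in(0,1)$. Each fee maximizes its pair's Nash product given the other fees. After a breakdown, the firm competes without the model.
3. The firms choose $x_i$. A standard requires $x_i+n^\rho\ge k_0$ of every firm with the model.
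4. The firms choose quantities.

An equilibrium here has symmetric fees after every $n$. Any Nash equilibrium, possibly mixed, may be played in stage 3. We say that *standards can backfire by $1+\varepsilon$* if there are $\bar\lambda,\bar\lambda_p,k_0$ such that, for all sufficiently small $b>0$ and $(\lambda,\lambda_p)=b(\bar\lambda,\bar\lambda_p)$:

- equilibria exist with and without the standard;
- the accident rate $(x_i+n^\rho)^{-\beta}$ in every regulated equilibrium is at least $1+\varepsilon$ times that in every unregulated one.

**Theorem 6.1.**

1. *Fix any $m$, $\gamma$ and $\phi>\gamma/2$. For every sufficiently small $\delta$, standards can backfire by $1+\varepsilon$ for some $\varepsilon>0$.*
2. *If $\gamma m<2$, then for every $\varepsilon\in(0,\nu)$ there are $\phi$ and $\delta$ for which standards can backfire by $1+\varepsilon$.*

Part 1 covers equal bargaining power for every $m$ and $\gamma$, and it satisfies Tsoy's absence-of-disruption assumption to any desired degree. The provider compensates a firm by lowering the token fee, which raises token sales and returns part of the compensation. The resulting compensation rate is
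$$\chi=1-\frac{\phi\,\delta}{1-a-w}+O(\delta^2),$$
and the linearization rounds it to one. Part 2 shows that, when the model is valuable enough, bargained token fees approach the two-tier worst case of Theorem 5.1.

## 7 Conclusion

The worst-case damage from safety regulation is determined by two quantities: the scaling exponent and the number of tiers. Under slow scaling and a short chain, backfiring is small whatever the regulator's ignorance of costs and compensation rates. In a long chain, even a standard that all deployers already meet can undo investment at every upstream tier.

**Limitations.** Section 5 treats usage as fixed and assumes that all firms participate, as in Tsoy's first-order regime. It bounds total harm, weighted by the firms' stakes, and does not bound each deployer's harm. If the regulator's weights lie between $c$ and $C$ times the $b_i$, the upper bounds hold with an extra factor $C/c$. Upstream liability for downstream accidents lies outside our class of regulations. Theorem 6.1 gives lower bounds for the game with endogenous prices, and we do not claim a matching upper bound there.

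**Future directions.** It remains to determine the price of backfiring when firms combine models from several suppliers, and when regulation can cause exit.

## Appendix A: Proofs

### A.1 A Comparison Lemma

Fix a regulated and an unregulated equilibrium. In either one, write $H_v(\xi),K_v(\xi),L_v(\xi)$ for the continuation values after $\xi$. Call $B$ a *ceiling* for $v$ at $\xi$ if:

- **(C1)** in each of the two equilibria, $L_v(\xi)\le K_v(\tilde\xi)+B$ for all histories $\tilde\xi\le\xi$;
- **(C2)** in the unregulated equilibrium, $L_v(\xi)\le K_v^*+B$.

Taking $\tilde\xi=\xi$ in (C1) shows that $H_v(\xi)\le B$ in both equilibria. Any number above a ceiling is a ceiling.

**Lemma A.1.** *Let $v$ be a firm with customers, and let $y\ge0$. Suppose that, for each customer $c$, $B_c$ is a ceiling at $(\xi,x)$ for all $x\ge y$. Then $B=\lambda_vy+\sum_cB_c$ is a ceiling for $v$ at $\xi$. If $\xi$ is the unregulated on-path history, then also*
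$$\lambda_vx_v^*+H_v^*\le B. \tag{4}$$

*Proof.* By (1),
$$L_v=\lambda_vx_v+P_v+\sum_c\big[(1-\chi_c)H_c+\chi_cL_c\big].$$

For (C1), let $\tilde x$ be the action of $v$ at $\tilde\xi$, and let $v$ play $x=\max(\tilde x,y)$ at $\xi$. Its cost is at most $\lambda_v\tilde x+\lambda_vy$, and its penalty is at most $P_v(\tilde\xi,\tilde x)$. Also $H_c(\xi,x)\le B_c$ and $L_c(\xi,x)\le K_c(\tilde\xi,\tilde x)+B_c$. This action therefore has loss at most $K_v(\tilde\xi)+B$, and the equilibrium action does no worse.

In the unregulated game, playing $y$ gives
$$L_v(\xi)\le B+\sum_c\chi_cK_c^*=B+K_v^*-\lambda_vx_v^*.$$
This implies (C2). On path the left side is $H_v^*+K_v^*$, which gives (4). ∎

### A.2 Proof of Theorem 5.1, Part 1

We prove the following statement by induction on $j$.

**Claim.** *If $v$ has height at most $j$, there is $\mu_v\in[0,1]$ such that, for every $s\in(0,1]$,*
$$H_v^*\big[(1-\mu_v)R_j+\mu_vs^{-\nu}\big]$$
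*is a ceiling for $v$ at every history with $I_v\ge s^\rho I_v^*$.*

Applying the claim to the root with $s=1$ proves Part 1.

**Deployers.** Let $k_i=(\beta b_i/\lambda_i)^{1/(1+\beta)}$. Below level $k_i$, more investment strictly lowers $h_i+\lambda_ix_i$ and does not raise the penalty. Hence $X_i\ge k_i$ after every history in both equilibria, and $X_i^*=\max(k_i,I_i^*)$.

Suppose $I_i\ge s^\rho I_i^*$. Copying the action taken at $\tilde\xi\le\xi$ yields no larger penalty and a level of at least $\max(k_i,s^\rho I_i^*)\ge s^\rho X_i^*$. Playing $x_i^*$ also yields a level of at least $s^\rho X_i^*$. So (C1) and (C2) hold with $B=s^{-\nu}H_i^*$, and we take $\mu_i=1$.

**Reduction of the inductive step.** Let $v$ be a non-deployer of height at most $j+1$. Put $R=R_j$ and $R'=R_{j+1}$. Let $\mu$ be the average of the customers' $\mu_c$ with weights $H_c^*$, and define
$$\Psi(\sigma)=(1-\mu)R+\mu\sigma^{-\nu},\qquad \sigma_0=\frac{I_v^*}{X_v^*},\qquad \Lambda=\frac{\lambda_vX_v^*}{H_v^*}.$$
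Whenever $X_v\ge\sigma X_v^*$ with $\sigma\in(0,1]$, the customers have ceilings summing to $H_v^*\Psi(\sigma)$. Inequality (4) with $y=(\sigma-\sigma_0)X_v^*$ gives
$$\Lambda(1-\sigma)\le\Psi(\sigma)-1\qquad\text{for all }\sigma\in[\sigma_0,1]. \tag{5}$$

If $I_v\ge s^\rho I_v^*$, then $I_v\ge s\sigma_0X_v^*$. Lemma A.1 with $y=(\sigma-s\sigma_0)X_v^*$ then shows that $H_v^*f(s)$ is a ceiling, where
$$f(s)=\min_{\sigma\in[s\sigma_0,1]}\big[\Lambda(\sigma-s\sigma_0)+\Psi(\sigma)\big]. \tag{6}$$
It remains to find $\mu_v\in[0,1]$ with $f(s)\le(1-\mu_v)R'+\mu_vs^{-\nu}$ on $(0,1]$.

**A bound at one point.** Let $s'=(R')^{-1/\nu}$. We show that $f(s')\le R'$.

First let $j=1$, so that all customers are deployers and $\Psi(\sigma)=\sigma^{-\nu}$. If $\sigma_0=1$, take $\sigma=s'$ in (6). If $\sigma_0<1$, letting $\sigma\to1$ in (5) gives $\Lambda\le\nu$. Then $\sigma=1$ in (6) gives $f(s')\le1+\nu$.

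Now let $j\ge2$. Put $t=R^{-1/\nu}\in(s',1)$ and $\Lambda_0=(R-1)/(1-t)$. Then
$$R'=R+\Lambda_0t=1+\Lambda_0,\qquad \Psi(t)=R,\qquad \Psi(s')=R'-(1-\mu)\Lambda_0t.$$
Suppose that $f(s')>R'$. The choices $\sigma=t$ and $\sigma=s'$ in (6) give, respectively,
$$(\Lambda-\Lambda_0)t>\Lambda s'\sigma_0,\qquad \Lambda s'(1-\sigma_0)>(1-\mu)\Lambda_0t.$$
In particular, $\Lambda>\Lambda_0$ and $\sigma_0<1$. Multiplying the first inequality by $1-\sigma_0$ and applying the second yields
$$(\Lambda-\Lambda_0)(1-\sigma_0)>(1-\mu)\Lambda_0\sigma_0. \tag{7}$$

We must have $\sigma_0>t$, since otherwise (5) at $\sigma=t$ gives $\Lambda\le\Lambda_0$. Convexity of $\sigma^{-\nu}$ on $[t,1]$ therefore gives $\sigma_0^{-\nu}-1\le\Lambda_0(1-\sigma_0)$. Now (5) at $\sigma=\sigma_0$ implies
$$\Lambda(1-\sigma_0)\le(1-\mu)\Lambda_0(1-t)+\mu\Lambda_0(1-\sigma_0).$$
Equivalently, $(\Lambda-\Lambda_0)(1-\sigma_0)\le(1-\mu)\Lambda_0(\sigma_0-t)$. This contradicts (7).

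**Extension to all $s$.** The function $\Lambda\sigma+\Psi(\sigma)$ is convex and continuously differentiable. Hence (6) gives $f'(s)=-\sigma_0\min\big(\Lambda,-\Psi'(s\sigma_0)\big)$. In the variable $z=s^{-\nu}\in[1,\infty)$,
$$\frac{df}{dz}=\min\Big(\frac{\Lambda\sigma_0s^{1+\nu}}{\nu},\ \mu\sigma_0^{-\nu}\Big).$$
This is non-negative and non-increasing in $z$, so $f$ is concave in $z$.

Let $\mu_v$ be the slope at $z=R'$. Since $f\ge1$ at $z=1$ and $f\le R'$ at $z=R'$, concavity gives $\mu_v\le1$. The tangent line at $R'$ gives $f\le R'+\mu_v(z-R')$, as required. ∎

### A.3 Proof of Theorem 5.1, Parts 2 and 3

The chain has a spine $v_d\to v_{d-1}\to\dots\to v_2$ with root $v_d$. Each $v_j$ also serves one deployer $i_j$. All compensation rates are zero. The harm below $v_j$ will be $H_j$ if $v_j$ invests and $U_j$ if it does not.

**Harm levels.** Fix a small $\epsilon>0$. Put $H_1=U_1=0$, $H_2=1$ and $U_2=1+\nu$. For $j\ge3$, let
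$$R=\frac{U_{j-1}}{H_{j-1}},\qquad t=R^{-1/\nu},\qquad \Lambda_0=\frac{R-1}{1-t},\qquad \mu=\frac{\Lambda_0t^{1+\nu}}{\nu}.$$
Strict convexity of $\sigma^{-\nu}$ gives $\mu\in(0,1)$. Set
$$H_j=\frac{H_{j-1}}{1-\mu},\qquad U_j=(1+\Lambda_0-\epsilon)H_j.$$
By induction, $U_j/H_j\to R_j$ as $\epsilon\to0$.

Write $h_j=H_j-H_{j-1}$, $D_j=U_j-U_{j-1}$ and $a_j=U_j-H_j$. For small $\epsilon$, we have $D_2>h_2$ and, for $j\ge3$,
$$D_j>h_j,\qquad a_j>\nu h_j,\qquad \min_{\sigma\in(0,1]}\big(a_j\sigma+h_j\sigma^{-\nu}+U_{j-1}\big)>a_j+H_j. \tag{8}$$
To check this, divide by $H_j$. The first two inequalities become $\mu R+\Lambda_0t-\epsilon>\mu$ and $\Lambda_0-\epsilon>\Lambda_0t^{1+\nu}$. With $\Psi(\sigma)=(1-\mu)R+\mu\sigma^{-\nu}$, the third becomes
$$\big[\Psi(\sigma)-1-\Lambda_0(1-\sigma)\big]+\epsilon(1-\sigma)>0.$$
The bracket is the gap between $\Psi$ and its tangent at $t$. It is non-negative and vanishes only at $t<1$.

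**Scales.** For large $N$, put $Z_j=N^{d-j+1}$, $\theta_d=1/2$, and $\theta_j=Z_{j+1}^\rho$ for $j<d$. Then $\theta_j/Z_j\le1/N$. Replace $U_2$ by $1+\nu(1-\theta_2/Z_2)$, keep the other $U_j$, and update the differences $D_j$. Give $v_j$ the unit cost
$$\lambda_j=\frac{U_j-H_j}{Z_j-\theta_j},$$
and redefine $a_j=\lambda_jZ_j$. These changes are $O(1/N)$, so (8) and $D_2>h_2$ persist. We also have $a_2=\nu h_2$ exactly.

Give $i_j$ the weight $b_j=h_jZ_j^\nu$. Choose its cost so that its stand-alone level is $k_j=(h_j/D_j)^{1/\beta}Z_j^\rho$. When $v_j$ has level $X$, this deployer causes harm $\min\big(D_j,h_j(X/Z_j)^{-\nu}\big)$.

**Equilibrium behavior.** We claim that, in every equilibrium, if $v_j$ inherits $I\le Z_j$, the harm below it is $U_j$ for $I<\theta_j$, is $H_j$ for $I>\theta_j$, and is one of these for $I=\theta_j$.

Let $g(X)$ be the continuation harm when $v_j$ chooses level $X$. The firm minimizes $F(X)=\lambda_jX+g(X)$ over $X\ge I$. Put
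$$V=a_j+H_j=\lambda_j\theta_j+U_j.$$
By induction on $j$, the function $F$ has three properties.

- For $X<Z_j$, we have $g(X)=\min\big(U_j,\ U_{j-1}+h_j(X/Z_j)^{-\nu}\big)$. The second branch plus $\lambda_jX$ exceeds $V$, by (8) if $j\ge3$ and by $a_2=\nu h_2$ if $j=2$. Hence $F(X)=\lambda_jX+U_j$ for $X\le\theta_j$, and $F>V$ on $(\theta_j,Z_j)$.
- For $X>Z_j$, we have $F(X)>V$, and $F(X)\to V$ as $X\downarrow Z_j$. Indeed, if $j=2$ or $X^\rho\le Z_{j-1}$, then $g(X)=H_{j-1}+h_j(X/Z_j)^{-\nu}$, and $F$ is strictly increasing because $a_j\ge\nu h_j$. Otherwise $X>NZ_j$, so $F(X)>Na_j>V$.
- At $X=Z_j$, we have $F\ge V$, with equality exactly when the harm is $H_j$.

If $I<\theta_j$, the only optimum is $X=I$. If $I>\theta_j$, the infimum of $F$ is $V$. An equilibrium action attains it, so $X=Z_j$ and the harm is $H_j$. At $I=\theta_j$, only these two outcomes can be optimal. This proves the claim.

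The root inherits $1>\theta_d$, so $H^*=H_d$.

**The standard.** Define $k_0$ by $b_dk_0^{-\beta}=D_d-\lambda_d$. Since $\lambda_d=O(1/N)$, for large $N$ we have $k_d<k_0<Z_d^\rho<k_j$ for all $j<d$. Thus every deployer strictly exceeds $k_0$ in the unregulated equilibrium.

The standard changes only the response of $i_d$, lowering its maximal harm by $\lambda_d$. The preceding argument applies with $U_d-\lambda_d$ in place of $U_d$, the same $V$, and threshold $\theta_d+1=3/2$. The root now inherits less than its threshold, so $H^{\rm reg}=U_d-\lambda_d$. Letting $N\to\infty$ and then $\epsilon\to0$ gives the ratio $R_d$.

**Existence.** In either game, let each firm choose its largest optimal level. Suppose inductively that its continuation harm $g$ is non-increasing and right-continuous, hence lower semicontinuous. Then the largest minimizer $\hat X(I)$ of $\lambda X+g(X)$ on $[I,\infty)$ exists and is non-decreasing in $I$.

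It is also right-continuous. If $\hat X(I)>I$, it is constant on $[I,\hat X(I)]$. If $\hat X(I)=I$, let $X^+$ be its right limit at $I$. Lower semicontinuity and right-continuity of $g$ give $\lambda X^++g(X^+)\le\lambda I+g(I)$, so $X^+=I$. Hence $g\circ\hat X$ is again non-increasing and right-continuous, and backward induction continues. This proves Part 2.

**Growth.** The sequence $R_d$ is increasing, and (3) has no fixed point above $1$, so $R_d\to\infty$. With $z_d=R_d^{1/\nu}$,
$$z_{d+1}-z_d=z_d\Big[\Big(1+\frac{1-1/R_d}{z_d-1}\Big)^{1/\nu}-1\Big]\longrightarrow\frac1\nu.$$
Thus $z_d\sim d/\nu$, which proves Part 3. ∎

### A.4 Proof of Corollary 5.2

Every audited firm has level at least $X_v^*$, so audited deployers cause no more harm than before. Every firm in tier $\ell+1$ inherits at least $I_v^*$ and has height at most $d-\ell$. The claim of Section A.2 with $s=1$ gives the upper bound.

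Tightness is trivial for $d-\ell=1$. Otherwise, place a path of $\ell$ firms with a very large unit cost $\lambda$ above the example of depth $d-\ell$. Harm never exceeds $U_{d-\ell}$, so none of these firms ever invests more than $U_{d-\ell}/\lambda$. The old root then inherits a value in $[1,3/2)$, where harm is constant in each game. The new firms therefore invest nothing, and the ratio is unchanged. ∎

### A.5 Proof of Theorem 5.3

Lemma A.1 also applies to a deployer if we give it one fictitious customer with no actions, $H=L=h_i$ and $K=0$. Any upper bound on $h_i$ is a ceiling for that customer.

Let $E_v^*$ be the sum of $\lambda_ux_u^*$ over the subtree of $v$, and fix $t\in(0,1]$. Apply the lemma from the leaves upward with $y=tx_v^*$. It shows that $t^{-\beta}H_v^*+tE_v^*$ is a ceiling for $v$ at every history $\xi\ge t\xi^*$. Inequality (4) then implies
$$(1-t)E_v^*\le\sum_cE_c^*+t^{-\beta}H_v^*.$$

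Put $z_j=j(1+1/\beta)$. We show by induction that $E_v^*\le\beta z_j^{1+\beta}H_v^*$ at height at most $j$, the case $j=0$ being the fictitious customers. With $t=1/z_j$,
$$(1-t)\frac{E_v^*}{H_v^*}\le\beta z_{j-1}^{1+\beta}+z_j^\beta\le z_j^\beta(\beta z_{j-1}+1)=(1-t)\beta z_j^{1+\beta}.$$
The root's ceiling at $t=1/z_d$ is therefore at most $(1+\beta)z_d^\beta H^*$. ∎

### A.6 Proof of Proposition 5.4

We use the lattice argument of Topkis (1978). With $\chi\equiv1$, backward induction shows that the equilibrium minimizes
$$W(X)=\sum_v\lambda_v(X_v-I_v)+\sum_ib_iX_i^{-\beta}$$
over the feasible levels. Levels are concave in investments, and $X^{-\beta}$ is decreasing and strictly convex. Hence all unregulated minimizers have the same deployer levels.

Let $X^*$ and $X'$ be unregulated and regulated minimizers. Their coordinatewise minimum is feasible without regulation, and their maximum is feasible with it. Since $W$ is a sum of functions of single coordinates,
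$$W(X^*\wedge X')+W(X^*\vee X')=W(X^*)+W(X').$$
So $X^*\wedge X'$ is an unregulated minimizer, and $X_i'\ge X_i^*$ for every deployer. ∎

### A.7 Proof of Theorem 6.1

**Competition.** Put $\bar u=1-a-w$, $u_0=\bar u-\delta$, $\tau_i=t_i-w$, and
$$\alpha=\frac{2+\gamma(m-2)}{(2-\gamma)(2+\gamma(m-1))},\qquad \eta=\frac{\gamma(m-1)}{2+\gamma(m-2)},\qquad \zeta=1-\eta.$$
Let $u_i$ be one minus the unit cost of firm $i$. The Cournot first-order conditions give quantity $\alpha y_i$ and operating profit $\alpha^2y_i^2$, where
$$y_i=u_i-\frac{\eta}{m-1}\sum_{j\ne i}u_j.$$
We always take $\delta<\zeta\bar u$. Then $u_0>\eta\bar u$, so all quantities are positive in every subgame for small $b$.

**Bargaining with fixed safety.** Suppose first that every adopter has accident cost $r$ per unit and fixed outlay $\alpha^2f$. Let the rivals of firm $i$ pay margin $\tau$, and write
$$s=\delta-r-\tau,\quad u=u_0+s,\quad y=\zeta u,\quad y_0=y-s,\quad S=y^2-y_0^2,\quad T=\zeta y+\eta y_0.$$
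Firm $i$ has $y_i=y+\tau-\tau_i$ after agreement and $y_0$ after a breakdown. Up to positive constants, the two bargaining surpluses are
$$y_i^2-y_0^2-f\qquad\text{and}\qquad \tau_iy_i-\eta\tau(y_i-y_0). \tag{9}$$
The first is a product of two affine functions of $\tau_i$, and the second is strictly concave. So the Nash product is strictly log-concave on the interval where both are positive. Its first-order condition at $\tau_i=\tau$ is
$$Q:=\Big(\frac1\tau-\frac1u\Big)\frac{S-f}{2T}=\frac{1-\phi}{\phi}. \tag{10}$$

Regard $Q$ as a function of $(s,\tau,f)$. We have $\partial_sS=2T$ and $\partial_sT=\zeta-\eta$. Also $(\zeta-\eta)S\le\zeta^2y^2<2T^2$ for $s>0$. Hence, for $f=0$, $s>0$ and $0<\tau<u$,
$$A_s:=\partial_s\ln Q=\frac{\tau}{u(u-\tau)}+\frac{2T}{S}-\frac{\zeta-\eta}{T}>0,\qquad A_\tau:=-\partial_\tau\ln Q=\frac{u}{\tau(u-\tau)}>0.$$

Consider the *base game* $r=f=0$. For any rival margin $\tau$, both surpluses are positive for $\tau_i$ just below $\delta$, and one is non-positive at each endpoint. So the maximizer is unique and interior. Along $s=\delta-\tau$, the function $Q$ decreases strictly from $\infty$ to $0$ on $0<\tau<\min(\delta,\bar u/2)$, and it is non-positive for larger $\tau\le\delta$. The base game therefore has exactly one symmetric solution $\tau^\circ$. From now on, all coefficients are evaluated there.

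For small $(r,f)$, the implicit function theorem gives a unique smooth solution of (10) near $\tau^\circ$. It satisfies $ds+d\tau=-dr$ and $A_s\,ds-A_\tau\,d\tau=df/S$. The provider's revenue $m\alpha\zeta u\tau$ consequently equals
$$\text{const}-C\Big(r+\chi\frac{f}{2y}\Big)+O(r^2+f^2), \tag{11}$$
where $C=m\alpha\zeta(uA_s+\tau A_\tau)/(A_s+A_\tau)>0$ and
$$\chi=\frac{2y(u-\tau)}{S(uA_s+\tau A_\tau)}=\frac{2y(u-\tau)}{S\,\frac{u+\tau}{u-\tau}+u\big(2T-(\zeta-\eta)S/T\big)}. \tag{12}$$

**Bargaining in the exact game.** After a breakdown in the base game, each rival's quantity rises by the factor
$$\kappa=1+\frac{\gamma s}{(2-\gamma)u}<2.$$
Choose $g>\kappa$ and set $\bar\lambda=2\alpha^2y\beta g$. A firm's marginal profit from investment at level $X\ge1$ is then
$$2\alpha^2\beta b\,\big(y_iX^{-1-\beta}-gy\big).$$
This has two consequences, both uniform in $n$.

- Investments above a constant independent of $b$ are dominated. Stage 3 therefore has a mixed equilibrium, as does every continuous game with compact action sets (Glicksberg, 1952). Whichever equilibria are played, the bargaining surpluses are uniformly within $O(b)$ of those of the base game.
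- For small $b$ and margins in a fixed small neighborhood of $\tau^\circ$, every adopter has $y_i<gy$, also after a breakdown. Minimal compliance is then strictly dominant.

In that neighborhood, (9) holds exactly with
$$X=\max(n^\rho,k_0),\qquad r=bX^{-\beta},\qquad \frac{f}{2y}=b\beta g\,(X-n^\rho).$$

Extend the Nash product by zero where a surplus is negative. By uniform convergence, every limit of symmetric solutions as $b\to0$ solves the base game. So for small $b$, every symmetric solution is near $\tau^\circ$ and equals the local solution of (10). Conversely, that solution maximizes the Nash product within the neighborhood by log-concavity. Outside the neighborhood, the product is smaller by a fixed amount. Thus there is exactly one symmetric solution for each $n$, and it is continuous in $n$.

**Provider's investments.** Fix $n^\circ>1$, put $c=\nu(n^\circ)^{-1-\nu}$, and set $\bar\lambda_p=Cc$. By (11), the provider's profit is $\text{const}-bC\,J(n)+O(b^2)$ uniformly in $n$, where
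$$J(n)=X^{-\beta}+\chi g\beta\,(X-n^\rho)+cn.$$
Optimal choices exist, and as $b\to0$ they accumulate only at minimizers of $J$.

Without a standard, the unique minimizer is $n^\circ$, with value $J^\circ=(1+\nu)(n^\circ)^{-\nu}$. A standard leaves $J$ unchanged where $n^\rho\ge k_0$. Suppose that
$$k_0<(n^\circ)^\rho\qquad\text{and}\qquad\min_nJ(n)<J^\circ. \tag{13}$$
Then, for small $b$, the regulated provider chooses $n^\rho<k_0$, and every firm has level exactly $k_0$. The ratio of accident rates tends to $(n^\circ)^\nu k_0^{-\beta}>1$. It remains to arrange (13).

**Part 1.** As $\delta\to0$, (10) gives $\tau=\phi\delta+O(\delta^2)$ and $s=(1-\phi)\delta+O(\delta^2)$. The last denominator in (12) is $2\zeta u^2+O(\delta^2)$. Therefore
$$\chi=1-\frac{\phi\delta}{\bar u}+O(\delta^2),\qquad \chi\kappa=1-\frac{2\phi-\gamma}{2-\gamma}\cdot\frac{\delta}{\bar u}+O(\delta^2).$$
For $\phi>\gamma/2$ and small $\delta$, we can choose $g>\kappa$ and $n^\circ>1$ with $\chi g(n^\circ)^{\rho+\nu}<1$.

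At $k_0=(n^\circ)^\rho$, the left derivative of $J$ at $n^\circ$ is $c\,[1-\chi g(n^\circ)^{\rho+\nu}]>0$. Hence $\min J<J^\circ$. By continuity, (13) holds for a slightly smaller $k_0$.

**Part 2.** The condition $\gamma m<2$ means $\zeta>1/2$. Choose $\delta\in(\bar u/2,\zeta\bar u)$ and $g=2$. For every $\phi$, we have $s>\delta-\bar u/2$, $S\ge sy$ and $T\le y$. So as $\phi\to1$, (10) forces $u-\tau\to0$, and (12) gives $\chi\to0$.

Take $\varepsilon'\in(\varepsilon,\nu)$ and define $k_0$ by $k_0^{-\beta}=(1+\varepsilon')(n^\circ)^{-\nu}$. Fix $n^\circ$ so large that $k_0>1$ and $\nu/n^\circ<\nu-\varepsilon'$. For $\phi$ close to one,
$$J(1)=\Big(1+\varepsilon'+\frac{\nu}{n^\circ}\Big)(n^\circ)^{-\nu}+2\chi\beta(k_0-1)<J^\circ.$$
Thus (13) holds, and the ratio of accident rates tends to $1+\varepsilon'>1+\varepsilon$. ∎
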